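# Bijective neural operators that change the number of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Puthawala, Lassas and de Hoop proved that injective neural operators $L^2(D)^n\to L^2(D)^m$ are universal approximators for all $n$ and $m$. Their results on bijectivity assume $n=m$, as Fredholm theory suggests one must. We ask how far "injective" can be improved to "bijective". Our main example is a ReLU neural operator, with constant weight matrices and square-integrable kernels, that maps $L^2(D)^3$ bijectively onto $L^2(D)^2$. We deduce that bijective ReLU neural operators approximate every continuous operator whenever $n\ge m\ge2$. Conversely, no neural operator with a locally Lipschitz activation is surjective when $n<m$. This bound is attained for every $m$ by one locally Lipschitz activation, and it fails for a continuous one. Finally, we show that an injective neural operator with $n>m$ never has a uniformly continuous inverse. The constructions use a Hilbert hotel argument based on the Lusin–Souslin theorem.

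## 1 Introduction

A neural operator [3] alternates pointwise operations on a vector of channels with integral operators. The integral operators are compact, so the network looks like a compact perturbation of a map $\mathbb R^n\to\mathbb R^m$ applied at each point. One therefore expects a bijective neural operator to preserve the number of channels.

Injectivity alone imposes no such condition. Theorem 1 of [1] gives injective universal approximation for all $n,m$, which its authors explain through Hilbert's hotel: $L^2(D)^n$ is isomorphic to $L^2(D)$. Their approximants, however, have $\sigma$-compact range and so miss most of the target space. We show that the hotel can be filled exactly, by a network of the standard architecture.

### 1.1 Our contribution

**(A)** We give a general method for building bijective neural operators (Section 2).

**(B)** We construct a bijective ReLU neural operator from three channels to two, and deduce bijective universal approximation (Section 3).

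**(C)** We prove lower bounds on the number of input channels and on the instability of the inverse (Section 4).

The table summarizes the results. "Universal" means that bijective neural operators approximate all continuous operators on compact sets, and "none" means that no bijective neural operator exists.

| Activation | $n<m$ | $n=m$ | $n>m\ge2$ | $n>m=1$ |
|---|---|---|---|---|
| ReLU, leaky ReLU | none | universal | universal | open |
| $\sigma_1$ (locally Lipschitz) | none | universal | universal | universal |
| $\sigma_2$ (continuous) | universal | universal | universal | universal |

### 1.2 Related works

The closest work is [1], which also gives Fredholm and contraction criteria for bijectivity when $n=m$. Its finite-dimensional predecessor [4] proves injective universality for $m\ge2n+1$. Later work studies the discretization of bi-Lipschitz neural operators from a space to itself [2], invertible operator flows [5], and the universality of flow-based architectures [6]. We know of no earlier bijective neural operator with $n\ne m$. Invariance of domain holds for compact perturbations of the identity [7] and of $C^1$ Fredholm maps of index zero [8], but deep neural operators need not be Fredholm.

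Several of our ingredients are borrowed. Parametrizing Borel sets by closed sets is classical [9]. The labels in Section 3.1 are inspired by Kaufman's map onto a square that factors through a tree [10]. Lemma 2 is Klee's trick [11], written as an additive coupling layer [12]. The lower bounds use standard oscillation and Borsuk–Ulam arguments [13].

### 1.3 Networks considered and notation

Let $D\subset\mathbb R^d$ be a bounded domain, with Lebesgue measure normalized so that $|D|=1$. Write $X_n=L^2(D)^n$ and $t_+=\mathrm{ReLU}(t)$. Real numbers are identified with constant functions. An *activation* is a continuous $\sigma:\mathbb R\to\mathbb R$ of at most linear growth.

**Definition 1.** A *$\sigma$-neural operator* is a map $G=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0:X_n\to X_m$, where
$$(T_\ell v)(x)=W_\ell(x)v(x)+\int_Dk_\ell(x,y)v(y)\,dy+b_\ell(x).$$
The matrices $W_\ell$ are continuous on $\overline D$, and $k_\ell,b_\ell$ are square integrable.

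This is [1, Definition 1] with lifting and projection absorbed into the adjacent layers. All our examples have constant $W_\ell$.

Call $\sigma$ *admissible* if $t_+$ is exactly a $\sigma$-network with one hidden layer. The leaky ReLU of slope $a\in(0,1)$ is admissible, because $\sigma(t)+a\sigma(-t)=(1-a^2)t_+$. For admissible $\sigma$, every ReLU neural operator is a $\sigma$-neural operator. Since $t=t_+-(-t)_+$, the class is closed under composition, sums and concatenation of outputs.

## 2 A Hilbert hotel for neural operators

This section reduces the construction of a bijection to two separate tasks, one about injectivity and one about surjectivity. We then carry them out for specially chosen activations.

### 2.1 From injections to bijections

**Proposition 1.** *Let $\sigma$ be admissible and let $D_*\subset D$ have positive measure. Suppose that $H:X_n\times\mathbb R\to X_m$, $e_0:X_n\to[0,\infty)$ and $\zeta:X_n\to X_1$ are $\sigma$-neural operators with the following properties.*

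**(H1)** *$H$ is injective on $\Omega=\{(w,e):e>0,\ e\ge e_0(w)\}$.*

**(H2)** *There are Borel maps $S_k:X_m\to X_n$, $k\in\mathbb N_0$, such that for every $g\in X_m$ and every bounded measurable $z:D\to\mathbb N_0$ vanishing off $D_*$, the function $w(x)=S_{z(x)}(g)(x)$ satisfies*
$$H(w,0)=g,\qquad e_0(w)=0,\qquad \zeta(w)=z\ \text{ on }D_*.$$

*Then there is a $\sigma$-neural operator $e:X_n\to[0,\infty)$ such that $w\mapsto H(w,e(w))$ is bijective.*

The proof is in Appendix A.3. Inputs with $e(w)>0$ are mapped injectively, and we choose the zero set of $e$ to cover each remaining output once. This choice changes which outputs remain. We avoid the circularity by dividing $X_n$ into rooms and filling the vacancies caused by each room from the next one.

To verify (H1), we store the input in a small analytic function.

**Lemma 1.** *There is a ReLU neural operator $\mathrm{Code}:X_n\times\mathbb R\to X_1$ with $|\mathrm{Code}(w,e)(x)|\le e$ for $e\ge0$, such that the following holds. If $e,e'>0$ and $\mathrm{Code}(w,e)-\mathrm{Code}(w',e')$ is constant on a set of positive measure, then $(w,e)=(w',e')$.*

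This is proved in Appendix A.2.

### 2.2 Oscillating activations

Let $P:[-\frac12,\frac12]\to[-1,1]$ be even, continuous and onto, with $P(\frac12)=0$. Define
$$f(j+u)=(-1)^jj\,P(u)\quad(j\in\mathbb Z,\ |u|\le\tfrac12),\qquad \sigma(t)=t_++f(t).$$
Let $\sigma_1$ be the locally Lipschitz activation given by $P(u)=\cos3\pi u$. For $\sigma_2$, use a Peano curve to choose $P$ so that $u\mapsto(P(u),P(u+\frac18),P(u+\frac14))$ maps $[0,\frac1{16}]$ onto $[-1,1]^3$.

**Proposition 2.** *Both activations are admissible, and both admit a bijective neural operator $X_2\to X_1$. For $\sigma_2$ there is also a bijective neural operator $X_1\to X_2$.*

Appendix B contains the proof. When $e>0$, these activations can switch off the pointwise part of the network on a small set, where only the code remains.

## 3 ReLU bijections and universal approximation

We now turn to ReLU. After constructing one bijection, we combine it with coupling layers to approximate arbitrary operators.

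### 3.1 ReLU activation

**Theorem 1.** *There is a bijective ReLU neural operator $L^2(D)^3\to L^2(D)^2$.*

The proof occupies Appendix C. A ReLU network is Lipschitz, so a small $e$ cannot switch off its pointwise part. Three devices replace the switch.

- **A gap.** For $e>0$, on part of $D$, the range of the pointwise map omits a thin strip in $\mathbb R^2$, except for the centre line and one transversal. A cone of inputs is sent to the centre line, where the code can be read. This step uses $m\ge2$.
- **Spikes.** Every input must enter that cone, while every target must still be reached at $e=0$. We give the preimage of each target a sequence of tall spikes in the cone. A spike of unit $L^2$ norm on a set of measure $\mu$ has integral $\sqrt\mu\gg\mu$, which lets square-integrable kernels detect its removal.
- **A label.** The position of the gap must depend on the target. Four coefficients of the output record it. They are arbitrary at $e=0$, but for $e>0$ they lie in a thin set on which they can be decoded.

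### 3.2 Universal approximation

**Lemma 2.** *Every continuous map from a compact subset of $X_m$ to $X_m$ is a uniform limit of bijective ReLU neural operators $X_m\to X_m$.*

**Theorem 2.** *Assume one of the following:*

1. *$\sigma$ is admissible (for example ReLU or leaky ReLU), and $n=m$ or $n>m\ge2$;*
2. *$\sigma=\sigma_1$ and $n\ge m$;*
3. *$\sigma=\sigma_2$ and $n,m$ are arbitrary.*

*Then for every compact $K\subset X_n$, continuous $G^+:K\to X_m$ and $\varepsilon>0$, there is a bijective $\sigma$-neural operator $G:X_n\to X_m$ with*
$$\sup_{u\in K}\|G^+(u)-G(u)\|\le\varepsilon.$$

Both statements are proved in Appendix D.

## 4 Lower bounds

The next theorem shows that the condition $n\ge m$ in cases 1 and 2 is necessary for locally Lipschitz activations. It also shows that the inverse in Theorem 1 cannot be made stable.

**Theorem 3.** *Let $G:X_n\to X_m$ be a $\sigma$-neural operator.*

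*(i) If $n<m$ and $\sigma$ is locally Lipschitz, then $G(X_n)$ is meagre.*

*(ii) If $n>m$, then for all $u_0\in X_n$ and $r>0$,*
$$\inf\{\|G(u_0+h)-G(u_0-h)\|:\ r\le\|h\|\le\sqrt n\,r\}=0.$$
*In particular, if $G$ is injective, its inverse is not uniformly continuous on the image of any ball.*

The proof is in Appendix E.

## 5 Discussion

In inverse problems, bijectivity of a surrogate expresses existence and uniqueness. Our examples show that it does not even imply that the numbers of unknown and measured fields agree. By Theorem 3, for locally Lipschitz activations this count is restored if one also asks for a uniformly continuous inverse.

The examples are existence results. Their kernels are discontinuous, have infinite rank, and depend on parametrizations of Borel sets. We do not know whether continuous kernels suffice, or whether a ReLU neural operator can map $X_n$ bijectively onto $X_1$ for some $n>1$.

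## 6 Conclusion

For ReLU and at least two output channels, the injective universal approximation theorem of [1] can be improved to a bijective one exactly when $n\ge m$. For a suitable continuous activation, it can be improved for all $n$ and $m$.

## References

[1] T. Furuya, M. Puthawala, M. Lassas, M. V. de Hoop. Globally injective and bijective neural operators. arXiv:2306.03982.

[2] T. Furuya, M. Puthawala, M. V. de Hoop, M. Lassas. Can neural operators always be continuously discretized? arXiv:2412.03393.

[3] N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. *JMLR* 24, 2023.

[4] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *JMLR* 23, 2022.

[5] Y. Shi, A. F. Gao, Z. E. Ross, K. Azizzadenesheli. Universal functional regression with neural operator flows. arXiv:2404.02986.

[6] S. Chen, J. He, X.-C. Tai. Neural flow operators can approximate any operator. arXiv:2605.22557.

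[7] J. Schauder. Invarianz des Gebietes in Funktionalräumen. *Studia Math.* 1, 1929.

[8] P. J. Rabier, M. F. Salter. A degree theory for compact perturbations of proper $C^1$ Fredholm mappings of index 0. *Abstr. Appl. Anal.*, 2005.

[9] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[10] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.* 14, 1979.

[11] V. Klee. Some topological properties of convex sets. *Trans. AMS* 78, 1955.

[12] L. Dinh, D. Krueger, Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516.

[13] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.

# Appendix

## A Details of Section 2.1

### A.1 Series of finite networks

A *finite network* of depth $L\ge1$ is a map $A_L\circ\mathrm{ReLU}\circ\cdots\circ\mathrm{ReLU}\circ A_0:X_p\to X_1$ with continuous affine $A_i$ and finite-dimensional hidden spaces. It has *size* at most $M$ if $M$ bounds the Hilbert–Schmidt norms of the linear parts and the norms of the constant parts.

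**Lemma 3.** *Let $f_j$ be finite networks of depth $L$ and size at most $M_j$, and let $0<\lambda_j\le1$. If $\sum_j\lambda_j^{1/(L+1)}M_j<\infty$, then $\sum_j\lambda_jf_j$ and all its subseries are ReLU neural operators.*

*Proof.* Put $\mu_j=\lambda_j^{1/(L+1)}$. In $f_j$, multiply the linear part of $A_i$ by $\mu_j$ and its constant part by $\mu_j^{i+1}$. By homogeneity of ReLU, the result computes $\lambda_jf_j$.

Run these networks in parallel and add their outputs. This gives a network with hidden spaces $\ell^2$, Hilbert–Schmidt linear parts and constant parts of finite norm. Embed $\ell^2$ in $X_1$ by normalized indicators of disjoint sets. This isometry commutes with ReLU, and Hilbert–Schmidt operators between the spaces $X_p$ are integral operators with $L^2$ kernels. ∎

### A.2 Proof of Lemma 1

Let $\beta_p$, $p\ge1$, enumerate the functionals $w\mapsto\langle w,\phi\rangle-c$, where $c\in\mathbb Q$ and $\phi$ belongs to a fixed orthonormal basis. Set
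$$\mathrm{Code}(w,e)(x)=\sum_{p\ge1}\lambda_p\min\{e,\beta_p(w)_+\}\,x_1^p.$$
Choose $0<\lambda_p\le1/p!$ so small that Lemma 3 applies and $\sum_p\lambda_p|x_1|^p\le1$ on $D$.

A difference of two codes is entire in $x_1$ and has no constant term. If it is constant on a set of positive measure, all its coefficients vanish. Then $\beta_p(w)>0$ exactly when $\beta_p(w')>0$, so $w=w'$. Choosing $p$ with $\beta_p(w)>\max(e,e')$ gives $e=e'$. ∎

### A.3 Proof of Proposition 1

We use two theorems of Lusin and Souslin about Polish spaces [9, Theorems 13.7 and 15.1]. Every Borel set is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$. Every continuous injective image of a Borel set is Borel.

**Step 1: zero sets.** Fix disjoint sets $V_0,V_1,\ldots\subset D_*$ of positive measure. Choose an orthonormal basis of $X_{n+2}$ whose elements each live in one channel, and on one $V_i$ or on $D\setminus\bigcup V_i$. Let $\pi_1(w),\pi_2(w),\ldots$ be the coefficients of
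$$v(w)=(w,\ \zeta(w),\ |\zeta(w)-1|),$$
and let $\pi_0(w)$ be the mean of $\zeta(w)$ over $V_0$. These functions generate a metrizable topology $\mathcal T$ on $X_n$, coarser than the norm topology.

Enumerate as $f_1,f_2,\ldots$ the functions $\big(\rho-\sum_{l=0}^N|\pi_l(w)-c_l|\big)_+$ with $N\in\mathbb N$, rational $c_l$ and rational $\rho\in(0,\frac14)$. They are finite networks of depth two in $v(w)$. The sets $O_i=\{f_i>0\}$ form a base of $\mathcal T$, and $\pi_0$ varies by less than $\frac12$ on each.

Fix weights $\lambda_i$ as in Lemma 3. For a $\mathcal T$-closed set $Z$ on which $e_0=0$, define
$$e_Z=e_0+\sum_{i:\,O_i\cap Z=\emptyset}\lambda_if_i .$$
This is a $\sigma$-neural operator whose zero set is exactly $Z$.

**Step 2: rooms.** *For every Borel $B\subset X_m$ and $j\ge1$, there is a $\mathcal T$-closed set $Z\subset\{\pi_0=j,\ e_0=0\}$ that $H(\cdot,0)$ maps bijectively onto $B$.*

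Apply the first Lusin–Souslin theorem to the graph of $(S_0,S_2,S_j)$ over $B$. We obtain a closed $\mathcal N\subset\mathbb N^{\mathbb N}$ and a bijection $\alpha\mapsto g_\alpha$ from $\mathcal N$ onto $B$, such that $S_k(g_\alpha)$ is continuous in $\alpha$ for $k\in\{0,2,j\}$.

On each $V_i$, $i\ge1$, take an orthogonal sequence $(r_{i,k})_k$ of $\pm1$-valued functions. Put
$$z_\alpha=j\mathbf 1_{V_0}+\sum_{i\ge1}(1+r_{i,\alpha_i})\mathbf 1_{V_i},\qquad w_\alpha(x)=S_{z_\alpha(x)}(g_\alpha)(x).$$
The map $\alpha\mapsto w_\alpha$ is norm continuous, since $|\{z_{\alpha'}\ne z_\alpha\}|\to0$ as $\alpha'\to\alpha$. Let $Z=\{w_\alpha:\alpha\in\mathcal N\}$. By (H2), only closedness remains to be checked.

Suppose that $w_{\alpha^\nu}\to w$ in $\mathcal T$. Then $|\zeta(w)-1|=1$ on each $V_i$, $i\ge1$. If some coordinate $\alpha_i^\nu$ were unbounded, the weak convergence $r_{i,k}\rightharpoonup0$ would give $\zeta(w)=1$ on $V_i$, a contradiction. Hence a subsequence of $\alpha^\nu$ converges to some $\alpha\in\mathcal N$, and $w=w_\alpha$.

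**Step 3: filling the vacancies.** Partition $\Omega$ into
$$\Omega_1=\Omega\cap\{\pi_0\le\tfrac12\},\qquad \Omega_j=\Omega\cap\{j-\tfrac32<\pi_0\le j-\tfrac12\}\quad(j\ge2).$$
Given $Z_1,\ldots,Z_{j-1}$, let
$$B_j=H\big(\{(w,e)\in\Omega_j:\ e\ne e_{Z_1\cup\dots\cup Z_{j-1}}(w)\}\big),$$
with $X_m\setminus H(\Omega)$ added when $j=1$. By (H1) and the second Lusin–Souslin theorem, these sets are disjoint and Borel. Let $Z_j$ be the set given by Step 2 for $B_j$ and $j$.

The union $Z=\bigcup Z_j$ is $\mathcal T$-closed, since $\pi_0=j$ on $Z_j$. If $\pi_0(w)\le j-\frac12$, no $O_i$ containing $w$ meets any $Z_l$ with $l\ge j$. Thus $e_Z(w)=e_{Z_1\cup\dots\cup Z_{j-1}}(w)$ for such $w$.

It follows that $G(w)=H(w,e_Z(w))$ maps $X_n\setminus Z$ bijectively onto $X_m\setminus\bigcup B_j$. It also maps each $Z_j$ bijectively onto $B_j$. ∎

## B Proof of Proposition 2

The function $f$ is odd and satisfies $f(t+1)+2f(t)+f(t-1)=0$. With $o(t)=\sigma(t)-\sigma(-t)=t+2f(t)$, we get
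$$\sigma(t)+\sigma(-t)=|t|,\qquad o(t+1)+2o(t)+o(t-1)=4t.$$
So $t_+$ and $f$ are $\sigma$-networks with one hidden layer.

Let $F(s,\gamma)=f(s)-f(s+\gamma)$. Then $F(s,0)=0$, and $F(j+u,1)=(2j+1)P(u)$ for even $j$ and $|u|\le\frac12$. Fix an essentially unbounded $\kappa\ge0$ in $X_1$, and put $\gamma_e(x)=(1-e\kappa(x))_+$. Take $e_0=0$ and $D_*=D$.

For $X_2\to X_1$, set
$$H(w,e)=F(w_1,\gamma_e)+\mathrm{Code}(w,e),\qquad \zeta(w)=w_2.$$
For $X_1\to X_2$ and $\sigma=\sigma_2$, set
$$H(w,e)=\big(F(w,\gamma_e)+\mathrm{Code}(w,e),\ F(w+\tfrac18,1)\big),\qquad\zeta(w)=F(w+\tfrac14,1).$$
If $e,e'>0$, then $\gamma_e=\gamma_{e'}=0$ on a set of positive measure. Lemma 1 therefore gives (H1).

At $e=0$, the pair $(H,\zeta)$ acts pointwise by a surjection $\mathbb R^n\to\mathbb R^{m+1}$. This surjection has a Borel right inverse $\rho$ of linear growth: to attain a value $y$, use the least even $j\ge|y|$ and the least suitable $u$. Then $S_k(g)(x)=\rho(g(x),k)$ satisfies (H2), and Proposition 1 applies. ∎

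## C Proof of Theorem 1

We verify the hypotheses of Proposition 1 for $n=3$ and $m=2$. All congruences are modulo $4$, and $r$ ranges over $\{1,2,3,4\}$.

### C.1 The pointwise map

Write $[u]_c=\max\{-c,\min\{u,c\}\}$. For $s\in\mathbb R^3$, put
$$A(s)=(s_3-|s_1|-|s_2|)_+,\qquad B_\pm(s)=(\min\{-s_3,\pm s_1\})_+,\qquad \zeta(s)=-s_3-|s_1|.$$
For $t,\omega\ge0$, define the ReLU network
$$\begin{aligned}\Phi(s;t,\omega)={}&\big([s_1]_{\min\{\omega,A\}},\ \min\{A,1+|s_2|\}\big)\\&+\sum_\pm\Big(\pm\big(\min\{B_\pm,t\}+(B_\pm-t-|s_2|)_+\big),\ [s_2]_{(B_\pm-t)_+}\Big).\end{aligned}$$

**Lemma 4.**

*(a) If $y=\Phi(s;t,0)$, $y_2\ne0$ and $|y_1|<t$, then $y_1=0$.*

*(b) If $y=\Phi(s;t,0)$ and $A(s)>0$, then $y_1=0$ and $y_2>0$.*

*(c) For $y\in\mathbb R^2$ and $z\ge0$, let $b=|y_1|+|y_2|$ and $s=(\pm b,y_2,-b-z)$, with the sign of $y_1$ (plus if $y_1=0$). Then $\Phi(s;0,\omega)=y$ and $\zeta(s)=z$.*

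*(d) If $|y_1|\le\omega$, $y_2\ge1$ and $h\ge|y_1|+y_2$, then $s=(y_1,\,y_2-1,\,|y_1|+y_2-1+h)$ satisfies $\Phi(s;0,\omega)=y$ and $A(s)=h$.*

*Proof.* At most one of $A,B_+,B_-$ is nonzero, and each of the three summands vanishes with the corresponding quantity. The $A$-summand has first component zero when $\omega=0$. If a $B$-summand has nonzero second component, then $B_\pm>t$, so its first component has modulus at least $t$. This proves (a) and (b). Parts (c) and (d) follow by substitution. ∎

### C.2 Scales and alphabets

Put $q_j=2^{-j^2}$ for $j\ge0$ and $q_j=1$ for $j<0$, and set
$$\theta_j=q_j^3,\qquad\delta_j=q_j^4,\qquad\eta_j=q_j^5,\qquad C=5+4\sup_{i\ge0}\frac{\eta_i}{\delta_{i+4}}<\infty .$$
Fix $U_0\subset D$ of measure $\frac12$. In its complement choose $D_*$ and infinitely many further sets, all disjoint and of positive measure. Let $\varphi_0,\varphi_1,\ldots$ be the $L^2$-normalized indicators of the latter sets.

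Fix independent sets $Y_1,Y_2,\ldots\subset D$ of measure $\frac12$. Let $\mathcal U_j$ consist of the sets $U_0\cap Y_{i_1}\cap\dots\cap Y_{i_j}$ with all $i_l\le40j^2$.

**Lemma 5.** *If $|F|\ge2^{-7j^2}$, then $\frac14|F|\le|F\cap Y_i|\le\frac34|F|$ for some $i\le40j^2$.*

*Proof.* Otherwise, with $N=40j^2$ and suitable signs, each $\rho_i=\pm(2\cdot\mathbf 1_{Y_i}-1)$, $i\le N$, has mean at least $\frac12$ on $F$. Jensen's inequality and independence give
$$e^{N/4}\le|F|^{-1}\int_De^{\frac12\sum_{i\le N}\rho_i}=|F|^{-1}(\cosh\tfrac12)^N\le2^{7j^2}e^{N/8}.$$
This contradicts $e^5>2^7$. ∎

A *letter of level $j\ge1$* is a triple $k=(U(k),p_k,\Delta_k)$, chosen as follows. Divide $(0,\eta_j)$ into open intervals of length $\eta_{j+4}/4$. For each such interval, each $U\in\mathcal U_j$ and each $p\in\eta_j\mathbb Z\cap[-\eta_{j-4},\eta_{j-4}]$, create one letter $(U,p,\Delta)$ with $\Delta$ in that interval.

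There are countably many letters, so we can choose all the numbers $\Delta_k$ algebraically independent over $\mathbb Q$. The set $\mathcal A_j$ of letters of level $j$ has cardinality $N_j=2^{O(j\log(j+1))}$. Number its elements by $\nu(k)\in\{1,\ldots,N_j\}$.

### C.3 The network

For $w\in X_3$ and $k\in\mathcal A_j$, define
$$R=1+|\langle\zeta(w),\varphi_0\rangle|,\qquad d_k=\big|2^jN_j\langle\zeta(w),\varphi_j\rangle-\nu(k)R\big|,\qquad b_k=\min\{R,(2R-4d_k)_+\}.$$
At each level at most one $b_k$ is nonzero, and $b_k=R$ if $d_k\le R/4$. Set
$$h_j=\sum_{\substack{k'\in\mathcal A_{j-1},\ k\in\mathcal A_j\\U(k)\subset U(k')}}\min\Big\{(R-4d_{k'})_+,\ (R-4d_k)_+,\ \theta_j^{-1}\int_{U(k)}A(w)\Big\},$$
omitting $k'$ when $j=1$. At most one term is nonzero, so $0\le h_j\le R$. Next let
$$a_r=\sum_{j\equiv r}\sum_{k\in\mathcal A_j}p_kb_k,\qquad e_0(w)=\sum_{j\ge1}\delta_j(R-h_j)+\sum_r|a_r-a_1|.$$

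The parameter $e$ enters through the gates $\chi_j=\min\{R,2(R-e/\delta_j)_+\}$. They define the labels $\ell_r$ and the width $\omega$:
$$\ell_r=-\tfrac34\eta_rR+\sum_{j\equiv r}\sum_{k\in\mathcal A_j}\Delta_k\min\{b_k,\chi_j\},$$
$$\omega=\sum_{j\ge1}2\eta_j\sum_{k\in\mathcal A_j}\min\{b_k,\chi_{j+4}\}\,\mathbf 1_{D\setminus U(k)}.$$

Finally, put
$$\tau=\Big(1+2\int_{U_0}(|w_1|+|w_2|-w_3)\Big)_+,\qquad \tilde w=w+(0,0,\tau),$$
$$y=\Phi(\tilde w;Ce,\omega)+\big(a_1+\mathrm{Code}(w,e),\ -2R\big),$$
$$H(w,e)=\Big(y_1+\sum_r(\ell_r-\langle y_1,\varphi_r\rangle)\varphi_r,\ \ y_2\Big).$$
Thus $H=y$ on $U_0$, and $\langle H_1,\varphi_r\rangle=\ell_r$. We also have $A(\tilde w)\ge A(w)$. Since $\tilde w_3-|w_1|-|w_2|$ has mean at least $1$ on $U_0$, the function $A(\tilde w)$ is positive on a subset of $U_0$ of positive measure.

We check that $e_0$ and $H$ are ReLU neural operators. In each series above, the level-$j$ term is $q_j$ times a finite network in $(\zeta(w),A(w),R,e)$, of bounded depth and size $2^{O(j\log(j+1))}$. Indeed:

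- In $\delta_jh_j=q_j\theta_jh_j$, move $\theta_j$ inside the minimum.
- In $a_r$, use $|p_k|/q_j=O(1)$.
- In $\ell_r$ and $\omega$, use $\Delta_k\le\eta_j=q_j\delta_j$, move $\delta_j$ inside the minimum, and note that $\delta_j/\delta_{j+4}=2^{O(j)}$.

Lemma 3 therefore applies with $\lambda_j=q_j$.

### C.4 Verification of (H1)

For $(w,e)\in\Omega$, let $J\ge0$ be the number of $j\ge1$ with $e<R\delta_j$. For $j\le J$, the inequality $e_0(w)\le e$ forces $h_j>0$. Hence there are unique letters $k_1,\ldots,k_J$ with $b_{k_j}=R$. The sets $U(k_j)$ decrease, and $\int_{U(k_j)}A(w)>0$.

Moreover, $\chi_j=R$ for $j<J$ and $\chi_j=0$ for $j>J$. So for $r\not\equiv J$,
$$\ell_r=R\Lambda_r,\qquad\Lambda_r=-\tfrac34\eta_r+\sum_{j<J,\ j\equiv r}\Delta_{k_j}.$$

Suppose that $H(w,e)=H(w',e')$ for two points of $\Omega$ with $e\le e'$. Primes refer to the second point.

**Decoding the label.** Choose distinct $r,s\in\{1,2,3,4\}$ congruent to neither $J$ nor $J'$. Equality of the labels gives $\Lambda_r\Lambda_s'=\Lambda_r'\Lambda_s$. By algebraic independence, this is an identity of polynomials in the $\Delta_k$. Setting the variables of levels $\equiv s$ to zero shows that $\Lambda_r=\Lambda_r'$ as polynomials. Since $\Lambda_r\neq0$, it follows that $R=R'$.

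Let $i$ be the highest level occurring in $\Lambda_r$, and let $U=U(k_i)=U(k_i')$. If no level occurs, take $i=0$ and $U=U_0$. In both cases $i\le J,J'\le i+3$. Only levels $j\le J-4<i$ contribute to $\omega$, and likewise for $\omega'$. By nestedness,
$$\omega=\omega'=0\quad\text{on }U.$$

**Comparing the gaps.** The terms of $a_r$ and $a_r'$ of level at most $i$ agree. The remaining terms of each have total modulus at most $2R\eta_i$. Since $e'\ge R\delta_{i+4}$,
$$|a_r-a_r'|\le4R\eta_i\le(C-5)e'.$$
Also $|a_1-a_r|\le e$ and $|a_1'-a_r'|\le e'$. Therefore the function
$$\xi=a_1-a_1'+\mathrm{Code}(w,e)-\mathrm{Code}(w',e')$$
satisfies $|\xi|\le(C-1)e'$.

**Reading the code.** The set $E=\{x\in U:A(\tilde w(x))>0\}$ has positive measure. On $E$, equality of the outputs says
$$\Phi(\tilde w';Ce',0)=\Phi(\tilde w;Ce,0)+(\xi,0).$$
By Lemma 4(b), the right side has first component $\xi$ and positive second component. Lemma 4(a) forces $\xi=0$ on $E$. Lemma 1 now gives $(w,e)=(w',e')$.

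### C.5 Verification of (H2)

Given $g\in X_2$, let $R$ be the least positive integer with $\|g\|\le R\eta_4/4$. Then $F_0=\{x\in U_0:|g(x)|\le R\}$ has measure at least $\frac14$. In each finite or countable choice below, take the first option that works.

**Choosing the sets.** Start from $I_0=[-1,1]$. For $j\ge1$, divide $I_{j-1}$ into closed intervals of length $2\eta_j$. Choose among them an interval $I_j$ that maximizes the measure of
$$F_j=\{x\in F_{j-1}\cap U_{j-1}:\ g_1(x)/R\in I_j\}.$$
Choose $Y_i$ for $F_j$ by Lemma 5, and put $U_j=U_{j-1}\cap Y_i$ and $E_j=F_j\setminus U_j$.

By induction and the pigeonhole principle, $|F_j|\ge4^{-j}\eta_j\ge2^{-7j^2}$, so Lemma 5 applies at every step. The sets $E_j\subset U_{j-1}\setminus U_j$ are disjoint, and $|E_j|\ge4^{-j-1}\eta_j$.

**Choosing the letters.** Let $c_j$ be the centre of $I_j$, with $c_j=0$ for $j\le0$, and put $a=R\lim c_j$. We choose letters $k_j\in\mathcal A_j$ with $U(k_j)=U_j$, $p_{k_j}=c_j-c_{j-4}$ and
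$$\sum_{j\equiv r}\Delta_{k_j}=\tfrac34\eta_r+\langle g_1,\varphi_r\rangle/R.\tag{C.1}$$
This can be done greedily. The right side lies in $[\eta_r/2,\eta_r]$. If the remainder before level $j$ is $\rho\in[\eta_j/2,\eta_j]$, an available $\Delta$ lies in $[\rho-\eta_{j+4},\rho-\eta_{j+4}/2]$. The next remainder then lies in $[\eta_{j+4}/2,\eta_{j+4}]$.

**Building the preimage.** Put
$$y^*=(g_1-a,\ g_2+2R),\qquad z^*=(R-1)\varphi_0+R\sum_{j\ge1}\frac{\nu(k_j)}{2^jN_j}\varphi_j\in X_1 .$$
Off $\bigcup E_j$, define $S_0(g)$ by Lemma 4(c) with data $y^*,z^*$.

On $E_j$ we have $|y_1^*|\le2R\eta_j$ and $R\le y_2^*\le3R$. There we use the point of Lemma 4(d), with data $y^*$ and height
$$h=5R+R\theta_{j-1}/|E_j|.$$
The resulting function belongs to $X_3$, because
$$\sum_{j\ge1}\frac{\theta_{j-1}^2}{|E_j|}\le\sum_{j\ge1}4^{j+1}\,2^{5j^2-6(j-1)^2}<\infty .$$
Increase the height on $E_1$ by the least nonnegative integer that makes $\tau=0$. Finally, set $S_k(g)=S_0(g)-(0,0,k\mathbf 1_{D_*})$ for $k\in\mathbb N$. All choices were made by Borel conditions on $g$, so these maps are Borel.

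**Evaluating the network.** Let $w=S_0(g)-(0,0,z)$ with $z$ as in (H2). Then $\zeta(w)=z^*+z$ off $U_0$. In particular $\zeta(w)=z$ on $D_*$, the network reads the chosen $R$, and $d_{k_j}=0$ for all $j$.

Since $E_{j+1}\subset U_j$, we have $\int_{U_j}A(w)\ge R\theta_j$, so $h_j=R$. Each $a_r$ telescopes to $a$. Hence $e_0(w)=0$.

At $e=0$ the code vanishes and every gate equals $R$. Thus $\omega\ge2R\eta_j$ on $E_j$, and Lemma 4(c),(d) give $y=g$. By (C.1), $\ell_r=\langle g_1,\varphi_r\rangle$, so $H(w,0)=g$. This proves (H2), and Proposition 1 completes the proof. ∎

## D Details of Section 3.2

**Proof of Lemma 2.** Let $F:K\to X_m$ be the given map. Extend it continuously to $X_m$ by Dugundji's extension theorem. Let $\Pi$ be the projection onto the span $V$ of the first $N$ vectors of an orthonormal basis. As $N\to\infty$, we have $\Pi\to\mathrm{Id}$ and $\Pi F\Pi\to F$ uniformly on $K$. By the classical universal approximation theorem, some ReLU network $h:V\to V$ is as close as we wish to $\Pi F$ on $\Pi K$.

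Let $V'$ be the span of the next $N$ basis vectors, and let $\iota:V\to V'$ be a linear isometry. For $\lambda>0$ and $u=p+p'+p''\in V\oplus V'\oplus(V\oplus V')^\perp$, set
$$B(u)=\big(h(p)+\iota^{-1}p'\big)+\lambda\iota p+p''.$$
This map is bijective: the $V'$-component of the output determines $p$, and the $V$-component then determines $p'$. It is a ReLU neural operator, since $B-\mathrm{Id}$ is a ReLU network between finitely many coefficients. Finally,
$$\|B(u)-h(\Pi u)\|\le\|u-\Pi u\|+\lambda\|u\|,$$
which is uniformly small on $K$ for large $N$ and small $\lambda$. ∎

**Proof of Theorem 2.** Apply the bijections of Theorem 1 or Proposition 2 to some channels, leave the others unchanged, and compose. In each case this gives a bijective $\sigma$-neural operator $Q:X_n\to X_m$, which is the identity if $n=m$.

Since $K$ is compact, $Q^{-1}$ is continuous on $Q(K)$. Lemma 2 gives a bijection $B$ within $\varepsilon$ of $G^+\circ Q^{-1}$ on $Q(K)$. Take $G=B\circ Q$. ∎

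## E Proof of Theorem 3

Let $c_u\in X_p$ list the integral terms plus biases of all layers on input $u$. Then
$$G(u)(x)=\Psi(x,u(x),c_u(x)),$$
where $\Psi$ is continuous and $|\Psi(x,s,c)|\le M(1+|s|+|c|)$. The integral operators are compact, so $u\mapsto c_u$ maps bounded sets to relatively compact sets.

**Part (i).** We show that the image of each ball $\{\|u\|\le N\}$ is nowhere dense. Let $\xi_\nu:D\to[0,1]^m$ be independent and uniformly distributed. If the closure of the image had an interior point $g$, there would be $\varepsilon>0$ and $\|u_\nu\|\le N$ with
$$G(u_\nu)-g-\varepsilon\xi_\nu\to0.$$
Along a subsequence this convergence holds almost everywhere, and also $c_{u_\nu}\to c$ almost everywhere.

The compact set
$$\Gamma(x)=\{\varepsilon^{-1}(\Psi(x,s,c(x))-g(x)):\ |s|\le2N\}\subset\mathbb R^m$$
is null, because $\Psi$ is locally Lipschitz in $s$ and $n<m$. For $\lambda>0$, put $\psi_\lambda(x,t)=(1-\operatorname{dist}(t,\Gamma(x))/\lambda)_+$. Since $|u_\nu|\le2N$ on a set of measure at least $\frac34$,
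$$\liminf_\nu\int_D\psi_\lambda(x,\xi_\nu(x))\,dx\ge\tfrac34 .$$

For each cube $Q\subset[0,1]^m$, the functions $\mathbf 1_Q(\xi_\nu)-|Q|$ are bounded and orthogonal, hence weakly null. Dividing $[0,1]^m$ into small cubes shows that the integrals above converge to $\int_D\int_{[0,1]^m}\psi_\lambda\,dt\,dx$. This tends to $0$ as $\lambda\to0$, a contradiction.

**Part (ii).** Fix $\varepsilon>0$ and let $Q=[-r,r]^n$. The map
$$c\mapsto\big(x\mapsto\Psi(x,u_0(x)+\cdot\,,c(x))\big)$$
is continuous from $X_p$ to $L^2(D;C(Q;\mathbb R^m))$, by dominated convergence along subsequences. It therefore sends $\{c_{u_0+h}:h\text{ is }Q\text{-valued}\}$ to a relatively compact set.

Conditional expectations along a generating sequence of partitions converge uniformly on compact sets. Hence there is a partition of $D$ into $N$ cells of equal measure such that
$$\|(\mathrm{Id}-\Pi)G(u_0+h)\|\le\varepsilon/2$$
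for every $Q$-valued step function $h$ on this partition. Here $\Pi$ is the orthogonal projection onto the $mN$-dimensional space of step functions.

Identify these $h$ with the cube $[-r,r]^{nN}$. Its $mN$-skeleton is $(mN-1)$-connected, and $h\mapsto-h$ acts freely on it. The skeleton therefore receives an odd continuous map from $S^{mN}$ [13, Section 5.3]. By the Borsuk–Ulam theorem, the odd map
$$h\mapsto\Pi\big(G(u_0+h)-G(u_0-h)\big)$$
vanishes at some $h$ in the skeleton. At least $(n-m)N\ge N$ coordinates of this $h$ equal $\pm r$. Thus $r\le\|h\|\le\sqrt n\,r$, while $\|G(u_0+h)-G(u_0-h)\|\le\varepsilon$. ∎
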